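\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Optimal Rate in the Central Limit Theorem for Smooth\\ Linear Eigenvalue Statistics of Random Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distance from the Gaussian law of the statistic $\sum_i\phi(\lambda_i)$, standardized by its exact mean and variance, where $\lambda_i$ are the eigenvalues of an $n\times n$ real symmetric periodic band matrix of arbitrary bandwidth $b_n\le n/2$. Under a nondegeneracy condition on the variance, we show that the law of this statistic is Gaussian up to an explicit skewness term and an error $O((nb_n)^{-1/2})$. The skewness term is $O(n^{-1/2})$ and vanishes if the diagonal entries have zero third moment. The error bound holds in Kolmogorov distance if the entries have bounded sixth moments and $\phi\in H^s$, $s>9/2$. It holds in total variation if the entries satisfy a Poincar\'e inequality and $s>5/2$. An example shows that the order $(nb_n)^{-1/2}$ is attained for every sequence $b_n\to\infty$.
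\end{abstract}

\noindent\textbf{Keywords:} Band random matrix, Berry--Esseen bound, Edgeworth expansion, linear eigenvalue statistics, Stein's method.

\section{Introduction:}

A random band matrix has independent entries that vanish beyond distance $b_n$ from the diagonal. As $b_n$ grows from $1$ to $n/2$, the ensemble passes from a random Jacobi matrix to a Wigner matrix. Fyodorov and Mirlin \cite{FM} identified $b_n\approx\sqrt n$ as the scale at which its local behaviour changes. The semicircle law, in contrast, holds as soon as $b_n\to\infty$ \cite{BMP,MPK}.

The Central Limit Theorem (CLT) for linear eigenvalue statistics was proved for $\sqrt n\ll b_n\ll n$ by Li and Soshnikov \cite{LS}, for entries satisfying a Poincar\'e inequality. Jana, Saha and Soshnikov \cite{JSS}, whose theorem is our starting point, gave a second proof in this range for test functions in $H^s$, $s>5/2$. Shcherbina \cite{Sh15} then proved the CLT for all $1\ll b_n\ll n$, with $4+\epsilon$ moments, $s>2$ and a general band profile. These theorems are stated without a rate of convergence.

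Rates are known in two situations. The first is that of entries of the form $u(Z)$, with $Z$ Gaussian and $u',u''$ bounded. Here Chatterjee's second order Poincar\'e inequality \cite{C09} gives bounds in total variation. Adhikari, Jana and Saha \cite{AJS} used it to get the rate $n^{-1/2}$ for band matrices with $b_n\ge\log n$, symmetrically distributed entries of this form, and polynomial test functions. For exactly Gaussian entries Chatterjee's inequality is stronger, and the Gaussian case of Theorem \ref{thm:TV} below can be deduced from it.

The second situation is that of Wigner matrices whose entries have all moments. Bao and He \cite{BH} showed that for $C^5$ test functions the Kolmogorov distance is $O(n^{-1/2+\epsilon})$ or $O(n^{-1+\epsilon})$. They found that the slower rate is caused by the trace of the matrix, and that the rest of the statistic smooths the law of the trace. We use this idea of separating the trace.

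In this article we determine the rate for band matrices. For smooth test functions with nondegenerate variance, and after one explicit skewness term is accounted for, it is $(nb_n)^{-1/2}$. This is the inverse square root of the number of independent entries. There is no restriction on the bandwidth and no loss of $n^\epsilon$ or $\log n$. In Kolmogorov distance we need six moments and $s>9/2$, so the entries may be discrete. Under the assumptions of \cite{JSS} on the entries and on $\phi$, we obtain the same rate in total variation. The main new estimate is a deterministic operator norm bound for second differences of $\Tr\phi(A)$. No local law is used.

We now describe the model. Let $1\le b_n\le n/2$ be integers, let $d_n(j,k)=\min\{|j-k|,n-|j-k|\}$, and put
\[
I^d=\{(j,j):1\le j\le n\},\qquad I^o=\{(j,k):1\le j<k\le n,\ d_n(j,k)\le b_n\},\qquad I_n^+=I^d\cup I^o .
\]
For $e=(j,k)\in I_n^+$, let $E_e$ be the matrix with $1$ at the positions $(j,k)$, $(k,j)$ and $0$ elsewhere. The band matrix is
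\begin{equation}\label{model}
M=b_n^{-1/2}\sum_{e\in I_n^+}w_eE_e .
\end{equation}
The $w_e$ are independent real random variables, with one common law on $I^d$ and one on $I^o$. These laws may depend on $n$. We always assume
\begin{equation}\label{moments}
\E w_e=0,\qquad \E w_{12}^2=1,\qquad \E w_{11}^2=\sigma^2,\qquad \E w_e^4\le K,
\end{equation}
where $\sigma\ge0$ and $K$ do not depend on $n$. For a real test function $\phi$ we set
\[
\CN_n(\phi)=\Tr\phi(M),\qquad \CM_n(\phi)=\sqrt{b_n/n}\;\CN_n(\phi).
\]
We write $Y^\circ=Y-\E Y$. The letter $Z$ denotes a standard Gaussian variable independent of everything else, and $\Phi$ is its distribution function.

\section{Main Results:}

For $\phi(x)=\int e^{itx}\hat\phi(t)\,dt$ define
\[
|\phi|_k=\int(1+|t|)^k|\hat\phi(t)|\,dt,\qquad \|\phi\|_s^2=\int(1+2|t|)^{2s}|\hat\phi(t)|^2\,dt .
\]
In the first norm, $\hat\phi(t)\,dt$ may be any finite complex measure. The second is the norm of $H^s$. By Cauchy--Schwarz, $|\phi|_k<\infty$ if $\phi\in H^s$ with $s>k+1/2$.

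Let $V_n=\Var\CM_n(\phi)$ and $S_n=n^{-1/2}\sum_jw_{jj}$. Put $a_n=\sigma^{-2}\Cov(\CM_n(\phi),S_n)$ if $\sigma>0$, and $a_n=\E\,\phi'(M)_{11}$ if $\sigma=0$. Then
\[
v_n=\Var\big(\CM_n(\phi)-a_nS_n\big)=V_n-a_n^2\sigma^2
\]
is the part of the variance that does not come from the trace. We compare $W_n=\CM_n^\circ(\phi)/\sqrt{V_n}$ with the signed measure
\[
\Psi_n(B)=\int_B\Big(1+\frac{\gamma_n}{6\sqrt n}(x^3-3x)\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx,
\qquad \gamma_n=\frac{a_n^3\,\E w_{11}^3}{V_n^{3/2}} .
\]
Since $a_n^2\sigma^2\le V_n$, the sequence $\gamma_n$ is bounded. Finally let
\[
\Lambda_n=\E\Big[(1+w_{11}^2+w_{12}^2)^2\min\Big\{1,\frac{1+w_{11}^2+w_{12}^2}{\sqrt{nb_n}}\Big\}\Big]\ \ge\ \frac1{\sqrt{nb_n}}\ \ge\ \frac1n .
\]

\begin{thm}\label{thm:K}
Let $M$ satisfy \eqref{model} and \eqref{moments}, with any $1\le b_n\le n/2$. Suppose that $|\phi|_4<\infty$ (for example $\phi\in H^s$, $s>9/2$) and $v_n>0$. Then
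\[
\sup_x\big|\PP(W_n\le x)-\Psi_n((-\infty,x])\big|\le C\,\frac{|\phi|_4^6}{v_n^3}\,\Lambda_n,
\]
where $C$ depends only on $\sigma$ and $K$. Here $\Lambda_n=O((nb_n)^{-\delta/2})$ if the moments of order $4+2\delta$ are bounded, $0<\delta\le1$. In particular $\Lambda_n=O((nb_n)^{-1/2})$ if the sixth moments are bounded.
\end{thm}

\begin{thm}\label{thm:TV}
Let $M$ satisfy \eqref{model} and \eqref{moments}, with any $1\le b_n\le n/2$. Assume the following:
\begin{enumerate}[(i)]
\item $\Var\psi(w_e)\le m^{-1}\E\,\psi'(w_e)^2$ for all $e$ and all $\psi\in C^1(\R)$, where $m>0$ is fixed.
\item $|\phi|_2<\infty$ (for example $\phi\in H^s$, $s>5/2$) and $v_n>0$.
\end{enumerate}
Then, with $C$ depending only on $\sigma,K,m$,
\[
\sup_{B\ \mathrm{Borel}}\big|\PP(W_n\in B)-\Psi_n(B)\big|\le C\,\frac{|\phi|_2^6}{v_n^3}\,\frac1{\sqrt{nb_n}} .
\]
\end{thm}

The next theorem bounds $v_n$ from below and treats rougher test functions. Define
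\[
c_k=\frac1\pi\int_0^\pi\phi(2\sqrt2\cos\theta)\cos k\theta\,d\theta,\qquad
\beta_k=\frac1{2\pi}\int_\R\Big(\frac{\sin t}t\Big)^kdt=\frac12\,\PP\big(|U_1+\dots+U_{k-1}|\le1\big),
\]
where $k\ge2$ in the second formula and the $U_i$ are independent and uniform on $[-1,1]$.

\begin{thm}\label{thm:var}
Let $b_n\to\infty$, $b_n\le n/2$. Suppose that $\E w_{12}^4=\mu_4$, that $w_{11}^4,w_{12}^4$ are uniformly integrable in $n$, and that $\phi\in H^s$ with $s>3/2$. Put
\[
v(\phi)=(\mu_4-1)c_2^2+\sum_{k\ge3}2k\beta_kc_k^2,\qquad V(\phi)=v(\phi)+\frac{\sigma^2c_1^2}2 .
\]
\begin{enumerate}[(i)]
\item We have $a_n\to c_1/\sqrt2$ and $\liminf v_n\ge v(\phi)$.
\item If $v(\phi)>0$, then $\sup_x|\PP(W_n\le x)-\Phi(x)|=O(\Lambda_n^{c})$ for some $c=c(s)>0$, and $\Lambda_n\to0$.
\item If $b_n/n\to0$, then $V_n\to V(\phi)$ and $\CM_n^\circ(\phi)$ converges in distribution to $N(0,V(\phi))$.
\end{enumerate}
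\end{thm}

\begin{thm}\label{thm:sharp}
Let $w_{11}=0$ and let $w_{12}$ be standard Gaussian, so that $\Psi_n$ is the Gaussian law. Let $\phi\in C_c^\infty(\R)$ equal $x^2$ on $[-3,3]$. For every sequence $b_n\to\infty$ with $b_n\le n/2$,
\[
\liminf_{n\to\infty}\sqrt{nb_n}\;\sup_x|\PP(W_n\le x)-\Phi(x)|>0 .
\]
\end{thm}

Note that $v(\phi)>0$ unless $\phi$ agrees on $[-2\sqrt2,2\sqrt2]$ with a polynomial of degree at most one (at most two if $\mu_4=1$). In the setting of Theorem \ref{thm:var} with $v(\phi)>0$, Theorem \ref{thm:K} with six moments and Theorem \ref{thm:TV} each give
\[
\sup_x|\PP(W_n\le x)-\Phi(x)|=\frac{|\gamma_n|}{6\sqrt{2\pi n}}+O\Big(\frac1{\sqrt{nb_n}}\Big).
\]
For $b_n=\lfloor n/2\rfloor$ the matrix is a real Wigner matrix. For the exactly standardized statistic and $\phi\in C_c^5$, this removes the factor $n^\epsilon$ from the rates $n^{-1/2+\epsilon}$ and (when $\E w_{11}^3=0$) $n^{-1+\epsilon}$ of \cite{BH}, with six moments in place of all moments.

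Theorem \ref{thm:var}(iii) contains the CLT of \cite{JSS}. We derive the variance directly and do not use the integral formulas of \cite{JSS,Sh15}. We claim no rate for $V_n\to V(\phi)$, and we do not claim that the smoothness assumptions are the weakest possible.

\section{Proof of Theorem \ref{thm:K}:}\label{sec:K}

Write $b=b_n$, $a=a_n$, $N=nb$, $f=\phi'$ and $F(A)=\Tr\phi(A)$. Thus $|I_n^+|\le2N$. We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm and $|\cdot|$ for the Euclidean norm. For $e=(j,k)$ we write $A_e=A_{jk}$. If $|\phi|_2\le1$, Duhamel's formula gives, for real symmetric $A,B$,
\begin{equation}\label{basic}
DF(A)[B]=\Tr f(A)B,\qquad \|f(A)\|\le1,\qquad \|f(A+B)-f(A)\|_{HS}\le\|B\|_{HS}.
\end{equation}

We use Stein's method with resampled entries, in the spirit of \cite{C08,LRP}. There are two main ingredients, both proved in the Appendix. The first says that finite differences of $F$ obey the same bounds as its derivatives, although they involve a different perturbed matrix for each pair of entries.

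\begin{prop}\label{prop:hess}
Let $|\phi|_4\le1$, let $A$ be any real symmetric matrix, and let $\delta_e,\delta'_e$ $(e\in I_n^+)$ be real numbers. Put $\Delta_eG(A)=G(A+\delta_eE_e)-G(A)$ and $\alpha=1+b\max_e\delta_e^2$. Define $\Delta'_e$ and $\alpha'$ in the same way from $\delta'$.
\begin{enumerate}[(i)]
\item For every real matrix $B$, $\ \sum_e|\Tr B\,\Delta_ef(A)|^2\le C\alpha^2b^{-1}\|B\|_{HS}^2$.
\item The matrix $\big(\Delta_e\Delta'_{e'}F(A)\big)_{e,e'}$ has operator norm at most $C\alpha\alpha'/b$. For fixed $e'$, its column has Euclidean norm at most $C\alpha\sqrt{\alpha'}/b$.
\end{enumerate}
\end{prop}

The second ingredient concerns resampling. Let $u$ be an independent copy of the pair $(w_{11},w_{12})$ and put $\zeta=1+|u|^2$. Let $u_e$ be the first component of $u$ if $e\in I^d$, and the second if $e\in I^o$. Averages over $u$ alone are denoted by $\E_u$ and $\Cov_u$. For a function $Y$ of $w=(w_e)$, let $Y^{e,u}$ be its value when $w_e$ is replaced by $u_e$.

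Given $p\in[0,1]$, let $\CA\subset I_n^+$ contain each $e$ independently with probability $p$. Let $\tilde w$ agree with $w$ on $\CA$ and be resampled independently off $\CA$. A tilde over a function means that it is evaluated at $\tilde w$. By Chebyshev's inequality, the event
\[
\Omega_e=\big\{|w_e|,|\tilde w_e|\le2\max(1,\sigma)\big\}
\]
has probability at least $1/2$.

For a function $T$ of $(w,\tilde w)$, let $T^{(e)}$ be its value when $(w_e,\tilde w_e)$ is replaced by a fresh copy. We use one fresh pair for all $e\in I^d$ and one for all $e\in I^o$. Let $\zeta'$ be one plus the sum of the squares of these four variables. Both $\E\zeta^2$ and $\E\zeta'^2$ are bounded.

\begin{prop}\label{prop:resample}
For square integrable functions $Y,R$ of $w$ and $T$ of $(w,\tilde w)$,
\begin{align}
\Cov(Y,R)&=\int_0^1\sum_e\E\,\Cov_u\big(Y^{e,u},\tilde R^{e,u}\big)\,dp,\label{cov}\\
\Var T&\le2\,\E\sum_e\one_{\Omega_e}\big(T^{(e)}-T\big)^2 .\label{ES}
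\end{align}
If $T$ depends on $w$ only, we may read $T^{(e)}$ as $T^{e,u}$.
\end{prop}

Identity \eqref{cov} is a standard interpolation formula, and \eqref{ES} is a variant of the Efron--Stein inequality. The indicators let us expand only around bounded values of an entry. This is why no truncation of the matrix is needed.

\begin{proof}[Proof of Theorem \ref{thm:K}:]
By homogeneity assume $|\phi|_4=1$. Put
\begin{equation}\label{RS}
\kappa=v_n^{-1/2},\qquad \ell=\kappa/\sqrt N,\qquad S=\kappa aS_n,\qquad R=\kappa\CM_n^\circ(\phi)-S .
\end{equation}
Then $\E R=0$, $\E R^2=1$ and $\Cov(R,S)=0$. Let $X=f(M)-aI$ and
\[
\xi_e=1+\sqrt b\,|X_e|,\qquad \eta_e=\xi_e\ \ (e\in I^o),\qquad \eta_e=\sqrt b\ \ (e\in I^d).
\]
Lemma \ref{lem:moments} of the Appendix gives $\|X\|\le C$ and bounds the moments of $X_e$. Hence
\begin{equation}\label{xi}
\xi_e\le C\eta_e,\qquad \sum_e\eta_e^2\le CN,\qquad \E\xi_e^4\le C\ \ (e\in I^o),\qquad \E\xi_e^2\le C\ \ (e\in I^d).
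\end{equation}
The first two bounds hold for every $w$. On $\Omega_e$, Taylor's formula and \eqref{basic} give
\begin{equation}\label{incr}
|R^{e,u}-R|\le C\ell\zeta\xi_e,\qquad |S^{e,u}-S|\le C\ell\zeta\eta_e ,
\end{equation}
and likewise at $\tilde w$. By \eqref{ES} it follows that $1=\Var R\le C\kappa^2$. So $\kappa$ is bounded below, and lower powers of $\kappa$ can be absorbed in higher ones.

Let $\CD=\sup_x|\PP(R+S\le x)-\PP(Z+S\le x)|$. By Lemma \ref{lem:edge}, it suffices to prove $\CD\le C\kappa^3\Lambda_n$.

Fix $x\in\R$ and $\epsilon>0$. Let $h$ be smooth and nonincreasing, equal to $1$ on $(-\infty,x]$ and to $0$ on $[x+\epsilon,\infty)$, with $|h'|\le2/\epsilon$. Let $g(r,s)$ be the solution of Stein's equation from Lemma \ref{lem:stein}, and let $Y=g(R,S)$. Then
\begin{equation}\label{steineq}
\E h(R+S)-\E h(Z+S)=\E\,\partial_rg(R,S)-\E[RY].
\end{equation}
The variable $\Cov_u(Y^{e,u},\tilde R^{e,u})$ is independent of $\Omega_e$. So \eqref{cov} can be written as
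\begin{equation}\label{cov2}
\E[RY]=\int_0^1\E\sum_e\E_u\big[(Y^{e,u}-Y)z_e\big]\,dp,\qquad
z_e=\frac{\one_{\Omega_e}}{\PP(\Omega_e)}\big(\tilde R^{e,u}-\E_u\tilde R^{e,u}\big).
\end{equation}
By \eqref{incr}, $|z_e|\le C\ell\zeta\tilde\xi_e$. Define
\[
T_R=\sum_e\E_u\big[(R^{e,u}-R)z_e\big],\qquad T_S=\sum_e\E_u\big[(S^{e,u}-S)z_e\big].
\]
Formula \eqref{cov2} with $R$ or $S$ in place of $Y$ gives $\int_0^1\E T_R\,dp=1$ and $\int_0^1\E T_S\,dp=0$. Expanding $Y^{e,u}-Y$ to first order, we get
\[
\E[RY]=\int_0^1\Big(\E\big[T_R\,\partial_rg(R,S)+T_S\,\partial_sg(R,S)\big]+\mathrm{Rem}_p\Big)dp .
\]
In the next two subsections we show that, uniformly in $p$,
\begin{align}
\Var T_R+\Var T_S&\le C\kappa^4/N,\label{varT}\\
|\mathrm{Rem}_p|&\le C\kappa^3\Lambda_n\Gamma,\qquad\text{where }\Gamma=1+\CD/\epsilon .\label{rem}
\end{align}
Since $\nabla g$ is bounded, the left side of \eqref{steineq} is then at most $C_0\kappa^3\Lambda_n\Gamma$ in absolute value. The density of $Z+S$ is at most $1$, so
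\[
\CD\le\epsilon+C_0\kappa^3\Lambda_n(1+\CD/\epsilon).
\]
As in Bolthausen \cite{Bo}, we absorb the last term. With $\epsilon=2C_0\kappa^3\Lambda_n$ we obtain $\CD\le6C_0\kappa^3\Lambda_n$.
\end{proof}

\subsection{Proof of equation \eqref{varT}:}

Let $T$ be $T_R$ or $T_S$. Write $T=\E_u\sum_ey_ez_e$, where $y_e$ is $\one_{\Omega_e}(R^{e,u}-R)$ or $\one_{\Omega_e}(S^{e,u}-S)$. By \eqref{xi} and \eqref{incr},
\[
|y|+|z|\le C\ell\zeta\sqrt N .
\]
We apply \eqref{ES}. For $e\ne e'$ let
\[
H_{ee'}=\one_{\Omega_{e'}}\big(y_e^{(e')}-y_e\big),\qquad H'_{ee'}=\one_{\Omega_{e'}}\big(z_e^{(e')}-z_e\big),
\]
and let $H_{ee}=H'_{ee}=0$. If $T=T_S$ then $H=0$. If $T=T_R$ then
\[
H_{ee'}=\kappa\sqrt{b/n}\;\Delta_e\Delta'_{e'}F(M)\qquad(e\ne e').
\]
Here $\delta_e=\one_{\Omega_e}(u_e-w_e)/\sqrt b$, and $\delta'_{e'}$ is defined likewise from the fresh copy. Thus $\alpha\le C\zeta$ and $\alpha'\le C\zeta'$. The matrix $H'$ comes from the analogous matrix at $\tilde M$ by subtracting the mean in $u$ and dividing row $e$ by $\PP(\Omega_e)$. Deleting the diagonal of a matrix at most doubles its norm. So Proposition \ref{prop:hess}(ii) gives
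\[
\|H\|+\|H'\|\le C\ell\zeta\zeta',\qquad \max_{e'}\sum_e\big(H_{ee'}^2+H_{ee'}'^{\,2}\big)\le C\ell^2\zeta^2\zeta' .
\]
Now
\[
\one_{\Omega_{e'}}\big(T^{(e')}-T\big)=\E_u\Big[(H^Tz)_{e'}+(H'^Ty)_{e'}+\sum_eH_{ee'}H'_{ee'}\Big]+t_{e'},
\]
where $t_{e'}$ is the contribution of the summand $e=e'$. By Minkowski's inequality the first term, as a vector indexed by $e'$, has norm at most $C\ell^2\sqrt N\,\zeta'\,\E_u\zeta^2$.

After the replacement, the summand $e=e'$ vanishes unless the fresh pair also satisfies the bound defining $\Omega_{e'}$. In that case $\xi_{e'}$ and $\tilde\xi_{e'}$ change by at most $C$, by \eqref{basic}. Hence $|t_{e'}|\le C\ell^2\eta_{e'}\tilde\xi_{e'}$. By \eqref{xi}, $\sum_{e'}\E[\eta_{e'}^2\tilde\xi_{e'}^2]\le CN$. Therefore $\Var T\le C\ell^4N=C\kappa^4/N$. \qed

\subsection{Proof of equation \eqref{rem}:}

Fix $u$. By \eqref{incr}, on $\Omega_e$ we have $|R^{e,u}-R|+|S^{e,u}-S|\le\theta\eta_e$, where $\theta=C\ell\zeta$. For $d\ge0$ put
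\[
\omega(d)=h(R+S-d)-h(R+S+d)\in[0,1].
\]
This is nondecreasing in $d$. The variable $R+S$ lies in a given interval of length $\epsilon$ with probability at most $\epsilon+2\CD$. Therefore
\begin{equation}\label{omega}
\E\,\omega(d)\le C\Gamma d .
\end{equation}
By Lemma \ref{lem:stein}(ii), $|\mathrm{Rem}_p|\le C\kappa^2\,\E_u[\zeta^2(J_1+J_2)]$, where
\[
J_1=\E\Big[\frac{1+|R|}N\sum_e\tilde\xi_e\eta_e\min(1,\theta\eta_e)\Big],\qquad
J_2=\E\Big[\frac1N\sum_e\tilde\xi_e\eta_e\,\omega(\theta\eta_e)\Big],
\]
and these two expectations are taken with $u$ fixed. Since $\sum_e\tilde\xi_e\eta_e\le CN$, we have $J_1+J_2\le C$. We shall prove
\begin{equation}\label{J}
J_1+J_2\le C(\Gamma\theta+\Lambda_n).
\end{equation}
Together the two bounds give $J_1+J_2\le C\Gamma\min(1,\theta)+C\Lambda_n$. This implies \eqref{rem}, because $\E_u[\zeta^2\min(1,\theta)]\le C\kappa\Lambda_n$.

\medskip\noindent\textbf{The term $J_1$.} By Cauchy--Schwarz and \eqref{xi},
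\[
\frac1N\sum_e\tilde\xi_e\eta_e^2\le C\Big(\frac1N\sum_{e\in I^o}\xi_e^4\Big)^{1/2}+\frac1n\sum_{e\in I^d}\tilde\xi_e .
\]
The right side is bounded in $L^2$, and so is $R$. Hence $J_1\le C\theta$.

\medskip\noindent\textbf{The off-diagonal part of $J_2$.} Let $\mathbf x=(\sqrt b\,X_e)_{e\in I^o}$. By Markov's inequality we can choose $C_1$ so that $\mathbf x$ lies in the convex set $\{\mathbf y:\sum_e\mathbf y_e^4\le C_1N\}$ with probability at least $1/2$. Let $\mathbf x^*$ be the point of this set nearest to $\mathbf x$, and let $\Xi=|\mathbf x-\mathbf x^*|^2$. Then $\Xi\le|\mathbf x|^2\le CN$.

As a function of $\mathbf x$, $\Xi$ has the $2$-Lipschitz gradient $2(\mathbf x-\mathbf x^*)$. With $\delta_e=\one_{\Omega_e}(u_e-w_e)/\sqrt b$ we therefore have
\[
|\Delta_e\Xi|\le2|\langle\mathbf x-\mathbf x^*,\Delta_e\mathbf x\rangle|+|\Delta_e\mathbf x|^2 .
\]
Proposition \ref{prop:hess}(i) gives $\sum_e\langle\mathbf x-\mathbf x^*,\Delta_e\mathbf x\rangle^2\le C\zeta^2\Xi$, and \eqref{basic} gives $|\Delta_e\mathbf x|^2\le C\zeta$. These bounds hold for every $u$, so \eqref{ES} yields $\Var\Xi\le CN$. Since $\PP(\Xi=0)\ge1/2$, we have $(\E\Xi)^2\le2\Var\Xi$. Thus $\E\Xi\le C\sqrt N$.

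Put $\xi_e^*=1+|\mathbf x_e^*|$. Either $\xi_e\le2\xi_e^*$ or $\xi_e\le2|\mathbf x_e-\mathbf x_e^*|$. Since $\sum_e(\xi_e^*)^4\le CN$, the sum of $(\xi_e^*)^2$ over the $e$ with $2^i\le\xi_e^*<2^{i+1}$ is at most $C4^{-i}N$. Therefore, pointwise,
\[
\frac1N\sum_{e\in I^o}\xi_e^2\,\omega(\theta\xi_e)\le C\sum_{i\ge0}4^{-i}\omega(2^{i+2}\theta)+\frac{4\Xi}N .
\]
By \eqref{omega} the expectation is at most $C(\Gamma\theta+N^{-1/2})$. The same holds with $\tilde\xi_e,\tilde\Xi$ in place of $\xi_e,\Xi$. Finally, since $\omega$ is monotone,
\[
\tilde\xi_e\xi_e\,\omega(\theta\xi_e)\le\xi_e^2\,\omega(\theta\xi_e)+\tilde\xi_e^2\,\omega(\theta\tilde\xi_e).
\]
So this part of $J_2$ satisfies \eqref{J}.

\medskip\noindent\textbf{The diagonal part of $J_2$.} Let $\Sigma=\frac bn\sum_jX_{jj}^2$, so that $\E\Sigma\le C$. We have
\[
\frac1n\sum_{e\in I^d}\tilde\xi_e\le2+\tilde\Sigma\le C+(\tilde\Sigma-\E\Sigma)^2 .
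\]
Hence this part of $J_2$ is at most
\[
Cb^{-1/2}\,\E\,\omega(\theta\sqrt b)+b^{-1/2}\Var\Sigma\le C\Gamma\theta+b^{-1/2}\Var\Sigma .
\]
To bound the variance, write
\[
n\Delta_e\Sigma=2b\sum_jX_{jj}(\Delta_ef(M))_{jj}+q_e,\qquad q_e=b\sum_j(\Delta_ef(M))_{jj}^2 .
\]
By Proposition \ref{prop:hess}(i), the squares of the first term sum to at most $C\zeta^2n\Sigma$, and $\sum_eq_e\le Cn\zeta^2$. Also $q_e\le C\zeta$ by \eqref{basic}. Thus $\sum_eq_e^2\le C\zeta^2\min(N,n\zeta)$. Now \eqref{ES} gives
\[
b^{-1/2}\Var\Sigma\le C\,\E_u\Big[\zeta^2\min\Big(\frac{\sqrt b}n,\frac{\zeta}{n\sqrt b}\Big)\Big]\le C\Lambda_n .
\]
This proves \eqref{J}, and hence \eqref{rem}. \qed

\section{Proof of Theorem \ref{thm:TV}:}

Here finite differences are replaced by derivatives, so Proposition \ref{prop:hess} is not needed. We use two standard facts. The Poincar\'e inequality holds for any subfamily of the $w_e$ with the same constant $m$, and all moments of $w_e$ are bounded in terms of $m$.

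Assume $|\phi|_2=1$ and keep the notation of Section \ref{sec:K}. The bounds \eqref{xi} and the lower bound on $\kappa$ remain valid. Write $\partial_e=\partial/\partial w_e$. By \eqref{basic},
\begin{equation}\label{deriv}
|\partial_eR|\le C\ell\xi_e,\qquad|\partial_eS|\le C\ell\eta_e,\qquad\|\nabla^2R\|\le2\ell,\qquad\nabla^2S=0 .
\end{equation}
Let $\xi_e^0,\eta_e^0$ be the values of $\xi_e,\eta_e$ at $w_e=0$. Then $|\xi_e-\xi_e^0|\le C|w_e|$, so $\xi_e^0$ obeys the moment bounds in \eqref{xi}.

Fix the set $\CA$ for the moment. For $e\notin\CA$ put
\[
R_e=\E[R\mid w_\CA,w_e]-\E[R\mid w_\CA],\qquad \bar\xi_e=\E[\xi_e^0\mid w_\CA].
\]
By \eqref{deriv}, $|R_e|\le C\ell\bar\xi_e(1+w_e^2)$. Apply Lemma \ref{lem:kernel} to $R_e$ as a function of $w_e$. We get a function $\tau_e$ of $(w_\CA,w_e)$ such that
\begin{equation}\label{tau}
\E[YR_e\mid w_\CA]=\E[\tau_e\,\partial_eY\mid w_\CA],\qquad \E[(1+w_e^2)\tau_e^2\mid w_\CA]\le C\ell^2\bar\xi_e^2,
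\end{equation}
for every $C^1$ function $Y$ with bounded gradient. Put $\Theta_Y=\sum_{e\notin\CA}\tau_e\,\partial_eY$.

The $e$th term of \eqref{cov} is independent of the event $\{e\notin\CA\}$. Inserting this event and averaging over the resampled entries turns that term into $(1-p)^{-1}\E[\one_{\{e\notin\CA\}}YR_e]$. Hence
\begin{equation}\label{cov3}
\E[RY]=\int_0^1\E\,\Theta_Y\,\frac{dp}{1-p}.
\end{equation}
We claim that for $Y\in\{R,S\}$ and every fixed $\CA$,
\begin{equation}\label{varTheta}
\Var\Theta_Y\le C\ell^4\sum_{e\notin\CA}\E\eta_e^2 .
\end{equation}

First condition on $w_\CA$. For distinct $e,e'\notin\CA$, the function $\tau_e$ does not depend on $w_{e'}$. The Efron--Stein inequality and the Poincar\'e inequality in $w_{e'}$ give
\[
\E\Var(\Theta_Y\mid w_\CA)\le2\sum_{e'\notin\CA}\E(\tau_{e'}\partial_{e'}Y)^2
+\frac2m\,\E\sum_{e'\notin\CA}\Big(\sum_{e\notin\CA,\,e\ne e'}\tau_e\,\partial_e\partial_{e'}Y\Big)^2 .
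\]
Since $\eta_e^0$ does not depend on $w_e$, \eqref{deriv} and \eqref{tau} give
\[
\E(\tau_e\partial_eY)^2\le C\ell^4\,\E[(\eta_e^0)^2\bar\xi_e^2]\le C\ell^4\,\E\eta_e^2 .
\]
By the bound on the Hessian, the second sum is at most $C\ell^2\sum_{e\notin\CA}\E\tau_e^2\le C\ell^4|I_n^+\setminus\CA|$. So both sums are bounded by the right side of \eqref{varTheta}.

Next consider $\bar\Theta=\E[\Theta_Y\mid w_\CA]$. Work in the $L^2$ space of the variables outside $\CA$, with norm $\|\cdot\|_*$. Let $\Pi$ be the orthogonal projection onto sums of centred functions of single variables. Then $\Pi R=\sum_{e\notin\CA}R_e$, and \eqref{tau} gives $\bar\Theta=\langle\Pi R,\Pi Y\rangle_*$. Let $\partial$ be the derivative along a unit vector of $\R^\CA$. By the Poincar\'e inequality and \eqref{deriv},
\[
\|\Pi\,\partial Y\|_*^2\le\Var(\partial Y\mid w_\CA)\le C\ell^2,\qquad
\E\|\Pi Y\|_*^2\le C\ell^2\sum_{e\notin\CA}\E\eta_e^2 ,
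\]
for both $Y=R$ and $Y=S$. The first bound gives $|\nabla\bar\Theta|\le C\ell(\|\Pi R\|_*+\|\Pi Y\|_*)$. The second bound and the Poincar\'e inequality in $w_\CA$ then bound $\Var\bar\Theta$ by the right side of \eqref{varTheta}. This proves the claim.

Now let $h\in C_b^2(\R)$ with $0\le h\le1$, and let $g$ be as in Lemma \ref{lem:stein}. For $Y=g(R,S)$ the chain rule gives $\Theta_Y=\Theta_R\,\partial_rg+\Theta_S\,\partial_sg$. The set $\CA$ is independent of $w$. So if we replace $\Theta_R,\Theta_S$ by their means given $\CA$, the right side of \eqref{cov3} becomes
\[
\Var(R)\,\E\,\partial_rg+\Cov(R,S)\,\E\,\partial_sg=\E\,\partial_rg .
\]
The average of the right side of \eqref{varTheta} over $\CA$ is at most $C(1-p)\kappa^4/N$. By \eqref{steineq},
\[
|\E h(R+S)-\E h(Z+S)|\le\frac{C\kappa^2}{\sqrt N}\int_0^1\frac{dp}{\sqrt{1-p}}\le\frac{C\kappa^2}{\sqrt N}.
\]
The supremum of the left side over such $h$ is the total variation distance. Lemma \ref{lem:edge} completes the proof. \qed

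\section{Proofs of Theorems \ref{thm:var} and \ref{thm:sharp}:}

Let $\rho(dx)=(4\pi)^{-1}\sqrt{(8-x^2)_+}\,dx$. We use the semicircle law in the following form \cite{BMP,MPK}: if $b_n\to\infty$ and the entries are uniformly bounded, then $n^{-1}\E\Tr M^k\to\int x^k\,d\rho$ for every $k$. By truncation, the mean spectral distribution converges weakly to $\rho$ under \eqref{moments}. We also need the following bound, which is proved in the Appendix.

\begin{prop}\label{prop:sob}
Under \eqref{moments}, $\Var\CM_n(\phi)\le C_s\|\phi\|_s^2$ for every $s>3/2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:var}:]
Regard $I^o$ as the edge set of a graph. Let $\beta_{k,n}$ be $\frac12(2b)^{1-k}$ times the number of self-avoiding paths of length $k-1$ from the vertex $1$ to a neighbour of $1$. Then $\beta_{k,n}\le1/2$. Rescale the steps of the path by $b$. This shows that $\liminf\beta_{k,n}\ge\beta_k$. If $b/n\to0$, paths cannot wind around the circle, and $\beta_{k,n}\to\beta_k$. In Section \ref{sec:variance} we prove
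\begin{equation}\label{varlimit}
a_n\to\frac{c_1}{\sqrt2},\qquad V_n-\Big(\frac{\sigma^2c_1^2}2+(\mu_4-1)c_2^2+\sum_{k\ge3}2k\beta_{k,n}c_k^2\Big)\to0 .
\end{equation}
Since $\sum k^2c_k^2\le C\sup|\phi'|^2$, this gives (i) and the convergence of $V_n$ in (iii).

For (ii), uniform integrability gives $\Lambda_n\to0$. Let $\phi_L$ have Fourier transform $\hat\phi\,\one_{[-L,L]}$, $L\ge1$, and let $\delta=(s-3/2)/2$. With constants depending on $\phi$,
\[
|\phi_L|_4\le CL^3,\qquad\|\phi-\phi_L\|_{s-\delta}\le CL^{-\delta}.
\]
Both $\sqrt{v_n}$ and $\sqrt{V_n}$ are seminorms in $\phi$. By (i) and Proposition \ref{prop:sob}, for large $n$ and $L$ we have $v_n(\phi_L)\ge v(\phi)/2$ and $\E(W_n(\phi)-W_n(\phi_L))^2\le CL^{-2\delta}$. Theorem \ref{thm:K} and Chebyshev's inequality give
\[
\sup_x|\PP(W_n\le x)-\Phi(x)|\le C\big(L^{18}\Lambda_n+n^{-1/2}+L^{-2\delta/3}\big).
\]
Take $L=\Lambda_n^{-1/19}$ and recall that $n^{-1}\le\Lambda_n$. This proves (ii).

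The CLT in (iii) follows from (ii) if $v(\phi)>0$. If $v(\phi)=0$, then $\CM_n^\circ(\phi)-a_nS_n\to0$ in $L^2$, and Lyapunov's CLT applies to $S_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}:]
Following the idea of \cite{NP}, we identify the leading error in Stein's identity. Write $Y=\CM_n^\circ(\phi)=Y_0+Y_1$. Here $Y_0=2N^{-1/2}(|w|^2)^\circ$ is the statistic of $x^2$, and $Y_1$ is that of $\phi_1=\phi-x^2$. Let $w^p=pw+\sqrt{1-p^2}\,w'$, where $w'$ is an independent copy of $w$, and let $M_p$ be the corresponding matrix. The Gaussian covariance formula (see \cite{C09}) says that for $C^1$ functions $g$ with bounded derivative,
\begin{equation}\label{gauss}
\E[Yg(Y)]=\int_0^1\E[T_p\,g'(Y)]\,dp,\qquad T_p=\nabla Y(w)\cdot\nabla Y(w^p).
\end{equation}

Let $P$ be the spectral projection of $M$ outside $[-3,3]$. Then $\E\Tr P=o(n)$ and $\E\Tr M^4=O(n)$. By Cauchy--Schwarz, $\E\|PM_p\|_{HS}^2=o(n)$ uniformly in $p\in[0,1]$. The function $\phi_1'$ is Lipschitz and vanishes on $[-3,3]$. In an eigenbasis of $M$, the map $D\phi_1'(M)$ multiplies matrix entries by divided differences of $\phi_1'$. Therefore
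\[
|\nabla Y_1(w)|^2\le\frac Cn\|PM\|_{HS}^2,\qquad|\nabla^2Y_1(w)\nabla Y_0(w^p)|^2\le\frac C{nN}\|PM_p\|_{HS}^2 .
\]
By the Gaussian Poincar\'e inequality, $\Var Y_1\to0$. Hence $V_n\to8$ and $W_n\to Z$ in distribution.

Put $T_p^0=\nabla Y_0(w)\cdot\nabla Y_0(w^p)=16\,w\cdot w^p/N$. The gradient of $T_p-T_p^0$ in its first argument is
\[
\nabla^2Y(w)\nabla Y_1(w^p)+\nabla^2Y_1(w)\nabla Y_0(w^p).
\]
Its mean square is $o(1/N)$, because $\|\nabla^2Y\|\le CN^{-1/2}$. By symmetry the same holds for the second argument. So $\Var(T_p-T_p^0)=o(1/N)$ uniformly in $p$.

Moreover $\int_0^1\E[T_p^0\mid w]\,dp$ equals $4N^{-1/2}Y_0$ plus a constant, and $\int_0^1\E T_p\,dp=V_n$. Thus \eqref{gauss} gives, for $g(x)=e^{-x^2/2}$,
\[
\E\big[W_ng(W_n)-g'(W_n)\big]=\frac4{\sqrt{NV_n}}\,\E[W_ng'(W_n)]+o(N^{-1/2}).
\]
The expectation on the right tends to $-\E[Z^2e^{-Z^2/2}]\ne0$. The left side is $\E h(W_n)-\E h(Z)$ with $h(x)=2xe^{-x^2/2}$. Its absolute value is at most $\|h'\|_{L^1}\sup_x|\PP(W_n\le x)-\Phi(x)|$.
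\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:hess}:]
For $e=(j,k)$ let $P_e$ be the projection onto the coordinates $j,k$. Then $\sum_eP_e\le3bI$. Put $J_e=\delta_eE_e$, so that $J_e=P_eJ_eP_e$. Split $\Delta_e=\sL_e+\sQ_e$, where $\sL_eG(A)=DG(A)[J_e]$. Define $J'_e,\sL'_e,\sQ'_e$ likewise. All the operators $\sL,\sQ,\sL',\sQ'$ commute. We treat $e^{itA}$ for $t>0$; negative $t$ follows by conjugation. Two applications of Duhamel's formula give
\begin{equation}\label{duhamel}
\sQ_e\,e^{itA}=-\iint_{s_1,s_2\ge0,\ s_1+s_2\le t}e^{is_1A}\,J_e\,e^{i(t-s_1-s_2)(A+J_e)}\,J_e\,e^{is_2A}\,ds_1ds_2 .
\end{equation}

\noindent\textbf{Proof of (i):} Let $y=(y_e)$ be a real vector. We have $\|\sum y_eJ_e\|_{HS}\le(2\alpha/b)^{1/2}|y|$. By \eqref{basic}, $\sum y_e\sL_ef(A)$ obeys the same bound.

In \eqref{duhamel} the outer unitary factors do not depend on $e$. The middle factor $B_e=J_e\,e^{i(t-s_1-s_2)(A+J_e)}J_e$ satisfies $B_e=P_eB_eP_e$ and $\|B_e\|_{HS}^2\le2\alpha^2/b^2$. At each matrix position at most $3b$ of the $B_e$ are nonzero. So $\|\sum y_eB_e\|_{HS}^2\le6\alpha^2|y|^2/b$. Integrating in $s_1,s_2$ and against $|t\hat\phi(t)|\,dt$, we get
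\begin{equation}\label{first}
\Big\|\sum_ey_e\sQ_ef(A)\Big\|_{HS}+\Big\|\sum_ey_e\Delta_ef(A)\Big\|_{HS}\le\frac{C\alpha}{\sqrt b}\,|y| .
\end{equation}
Statement (i) follows by duality.

\medskip\noindent\textbf{Proof of (ii):} The bound on columns follows from (i) and
\[
\Delta_e\Delta'_{e'}F(A)=\int_0^{\delta'_{e'}}\Tr\big[E_{e'}\,\Delta_ef(A+rE_{e'})\big]\,dr .
\]
For the operator norm, write $\Delta'_{e'}\Delta_e=\sL'_{e'}\Delta_e+\sQ'_{e'}\sL_e+\sQ'_{e'}\sQ_e$. The bilinear forms of the first two terms are
\[
\Tr\Big[\sum_{e'}y'_{e'}J'_{e'}\sum_ey_e\Delta_ef(A)\Big]\quad\text{and}\quad\Tr\Big[\sum_ey_eJ_e\sum_{e'}y'_{e'}\sQ'_{e'}f(A)\Big].
\]
By \eqref{first} both are at most $C\alpha\alpha'|y||y'|/b$ in absolute value. For the third term we show that for each $e$,
\begin{equation}\label{rowsum}
\sum_{e'}\big|\sQ'_{e'}\sQ_e\Tr e^{itA}\big|\le Ct^4\alpha\alpha'/b .
\end{equation}
Exchanging the roles of $\delta$ and $\delta'$ gives the same bound for the sum over $e$. Schur's test and integration against $|\hat\phi(t)|\,dt$ then finish the proof.

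Taking the trace in \eqref{duhamel} gives
\[
\sQ_e\Tr e^{itA}=-\int_0^t(t-s)\Tr[J_eG_1J_eG_2]\,ds,\qquad G_1=P_ee^{is(A+J_e)}P_e,\quad G_2=P_ee^{i(t-s)A}P_e .
\]
We use the exact product rule
\[
\sQ'_{e'}(G_1J_eG_2)=(\sQ'_{e'}G_1)J_eG_2+G_1J_e(\sQ'_{e'}G_2)+(\Delta'_{e'}G_1)J_e(\Delta'_{e'}G_2).
\]
Put
\[
k_{e'}=\int_0^t\Big(\|P_ee^{irA}P_{e'}\|+\|P_ee^{ir(A+J_e)}P_{e'}\|\Big)dr .
\]
The two exponentials here are unitary and do not depend on $e'$. Hence $\sum_{e'}k_{e'}^2\le Cbt^2$. They are also complex symmetric, so the norms are unchanged when $P_e$ and $P_{e'}$ are exchanged. Duhamel's formula gives $\|\Delta'_{e'}G_i\|\le|\delta'_{e'}|k_{e'}$. Formula \eqref{duhamel} for $\sQ'_{e'}$ gives $\|\sQ'_{e'}G_i\|\le|\delta'_{e'}|^2k_{e'}^2$. The matrices under the trace have rank at most two. Therefore
\[
\big|\sQ'_{e'}\sQ_e\Tr e^{itA}\big|\le Ct^2\,\frac{\alpha\alpha'}{b^2}\,k_{e'}^2 .
\]
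Summing over $e'$ proves \eqref{rowsum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resample}:]
Give each $e$ its own probability $p_e$ of lying in $\CA$. Then $\E[Y\tilde R]$ is affine in $p_e$, with slope $\E\Cov_u(Y^{e,u},\tilde R^{e,u})$. It equals $\E Y\,\E R$ when all $p_e=0$, and $\E[YR]$ when all $p_e=1$. Integrating along $p_e\equiv p$ gives \eqref{cov}.

The Efron--Stein inequality says $\Var T\le\sum_e\E\Var_eT$, where $\Var_e$ is the variance in the pair $(w_e,\tilde w_e)$. The mean of $(T^{(e)}-T)^2$ over the fresh pair is at least $\Var_eT$. Since $\Var_eT$ is independent of $\Omega_e$,
\[
\E\big[\one_{\Omega_e}(T^{(e)}-T)^2\big]\ge\PP(\Omega_e)\,\E\Var_eT\ge\tfrac12\,\E\Var_eT .
\]
This gives \eqref{ES}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sob}:]
Let $G(z)=(M-z)^{-1}$ and $z=x+iy$. We use Shcherbina's inequality \cite{Sh11} (see also \cite[Proposition 1]{JSS}), which is valid for every random symmetric matrix:
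\[
\Var\CN_n(\phi)\le C_s\|\phi\|_s^2\int_0^\infty e^{-y}y^{2s-1}\int_\R\Var\Tr G(x+iy)\,dx\,dy .
\]
It suffices to bound the inner integral by $Cn/(by^3)$. We use the row expansion of \cite{Sh11,JSS,Sh15}.

Let $G^{(1)}$ be the resolvent of the minor without row and column $1$. Let $\mathbf m$ be the first column of $M$ without its first entry, and let $\E_1$ be the average over the first row. Put
\[
A(z)=z-M_{11}+\mathbf m^TG^{(1)}\mathbf m,\qquad B(z)=\E_1A(z)=z+\frac1b\sum_{j:(1,j)\in I^o}G^{(1)}_{jj}.
\]
Then $\Tr G-\Tr G^{(1)}=-A'/A$ and $|A'|\le\Im A/y$. Hence
\[
\Big|\frac{A'}A-\frac{B'}B\Big|\le\frac{|A'-B'|+|A-B|/y}{|B|}.
\]
The variance of a quadratic form and the identity $\sum_k|G^{(1)}_{jk}|^2=\Im G^{(1)}_{jj}/y$ give
\[
\E_1|A-B|^2+y^2\,\E_1|A'-B'|^2\le\frac Cb\Big(1+\frac1b\sum_{j:(1,j)\in I^o}\sum_k|G_{jk}^{(1)}|^2\Big)=\frac{C\,\Im B}{by}.
\]
By the Efron--Stein inequality over rows and shift invariance,
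\[
\Var\Tr G\le\frac{Cn}{by^3}\,\E\,\frac{\Im B}{|B|^2}.
\]
The function $-1/B$ maps the upper half plane to itself and behaves like $-1/z$ at infinity. So it is the Stieltjes transform of a probability measure, and $\int\Im B\,|B|^{-2}\,dx=\pi$.
\end{proof}

We now state and prove the lemmas used above.

\begin{lem}\label{lem:moments}
Suppose that $|\phi|_4\le1$, or that $|\phi|_2\le1$ and the Poincar\'e inequality holds. Then $|a_n|\le C$, and
\[
\E|f(M)_{jk}|^4\le Cb^{-2}\quad(j\ne k),\qquad\E\,(f(M)_{jj}-a_n)^2\le Cb^{-1}.
\]
\end{lem}

\begin{lem}\label{lem:stein}
Let $h\in C_b^2(\R)$, $0\le h\le1$, and $\bar h(s)=\E h(Z+s)$. There is a $C^1$ solution $g(r,s)$ of $\partial_rg-rg=h(r+s)-\bar h(s)$ with the following properties, where $C$ is absolute.
\begin{enumerate}[(i)]
\item $|g|+|rg|+|\nabla g|\le C$.
\item If $h$ is nonincreasing and $|r'-r|+|s'-s|\le d$, then
\[
|\nabla g(r',s')-\nabla g(r,s)|\le C(1+|r|)\min(1,d)+C\big(h(r+s-d)-h(r+s+d)\big).
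\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:edge}
With the notation \eqref{RS}, we have $W_n=(R+S)/(\kappa\sqrt{V_n})$ and
\[
\sup_{B}\Big|\PP\Big(\frac{Z+S}{\kappa\sqrt{V_n}}\in B\Big)-\Psi_n(B)\Big|\le\frac{C\kappa^6}n .
\]
\end{lem}

\begin{lem}\label{lem:kernel}
Let the law $\nu$ on $\R$ satisfy the Poincar\'e inequality with constant $m$. There is a bounded linear map $q\mapsto\tau$ from the centred functions in $L^2(\nu)$ to $L^2(\nu)$ such that $\int\psi q\,d\nu=\int\psi'\tau\,d\nu$ for all $\psi\in C^1$ with bounded derivative. Moreover
\[
\int(1+x^2)\tau^2\,d\nu\le C_m\int(1+x^2)q^2\,d\nu .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:moments}:]
Let $M^{(k)}$ be the minor without row and column $k$, and let $\mathbf m$ be column $k$ of $M$ without its $k$th entry. The vector $\psi(t)=((e^{itM})_{jk})_{j\ne k}$ solves
\[
\psi'=iM^{(k)}\psi+i(e^{itM})_{kk}\,\mathbf m,\qquad\psi(0)=0 .
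\]
Hence $|(e^{itM})_{jk}|\le\int_0^{|t|}|(e^{isM^{(k)}}\mathbf m)_j|\,ds$. The vector $\mathbf m$ is independent of $M^{(k)}$, and the rows of a unitary matrix are unit vectors. So the integrand has $L^4$ norm at most $Cb^{-1/2}$. Integrating against $|t\hat\phi(t)|\,dt$ gives the first bound.

Next, $\Var f(M)_{jj}\le C/b$. Under the first hypothesis this follows from \eqref{ES} and Proposition \ref{prop:hess}(i). Under the second it follows from the Poincar\'e inequality and \eqref{basic}. It remains to compare $a_n$ with $\E f(M)_{11}$ when $\sigma>0$. By shift invariance, $a_n=\sqrt b\,\sigma^{-2}\E[w_{11}F(M)]$. Let $M^0$ be $M$ with $w_{11}$ replaced by $0$. Then
\[
F(M)=F(M^0)+b^{-1/2}w_{11}f(M^0)_{11}+O(w_{11}^2/b).
\]
So $a_n=\E f(M^0)_{11}+O(b^{-1/2})=\E f(M)_{11}+O(b^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}:]
The bounded solution has the two classical representations
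\[
g(r,s)=e^{r^2/2}\int_{-\infty}^r\big(h(y+s)-\bar h(s)\big)e^{-y^2/2}\,dy=-\int_0^1\E\,h'\big(s+tr+\sqrt{1-t^2}\,Z\big)\,dt .
\]
The first gives $|g|\le\min(\sqrt{\pi/2},1/|r|)$, and hence $|\partial_rg|\le2$. From the second, after two Gaussian integrations by parts,
\[
k:=\partial_sg-\partial_rg=-\int_0^1\E\big[(Z^2-1)\,h\big(s+tr+\sqrt{1-t^2}\,Z\big)\big]\frac{dt}{1+t}.
\]
So $|k|\le2$, which proves (i). If $h$ is monotone then $\|h'\|_{L^1}\le1$, and so $|\nabla k|\le C\int_0^1(1-t^2)^{-1/2}dt\le C$. The vector
\[
\nabla g-h(r+s)\,(1,1)=\big(rg-\bar h,\ rg-\bar h+k\big)
\]
is therefore bounded, and its gradient is at most $C(1+|r|)$. This gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}:]
The first statement is the definition of $R$. Let $H(y)=\PP(Z+y\in\kappa\sqrt{V_n}\,B)$. Its first six derivatives are bounded uniformly in $B$. Replace the summands $\kappa aw_{jj}/\sqrt n$ of $S$, one at a time, by Gaussians of the same variance, and call the final sum $S'$. By Taylor's formula, the value of $\E H$ before the $j$th replacement minus its value after it is
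\[
\frac{(\kappa a)^3\E w_{11}^3}{6n^{3/2}}\,\E H'''(S^{(j)})+O(\kappa^4n^{-2}),
\]
where $S^{(j)}$ is the sum of the other $n-1$ summands at that stage. The same replacement applied to $H'''$ gives $\E H'''(S^{(j)})=\E H'''(S')+O(\kappa^3n^{-1/2})$. Thus
\[
\E H(S)=\E H(S')+\frac{(\kappa a)^3\E w_{11}^3}{6\sqrt n}\,\E H'''(S')+O(\kappa^6/n).
\]
Since $Z+S'$ is Gaussian with variance $\kappa^2V_n$, the first two terms add up to $\Psi_n(B)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}:]
The existence argument is that of \cite{CFP}. All norms are in $L^2(\nu)$. By the Poincar\'e inequality, $|\int\psi q\,d\nu|\le m^{-1/2}\|\psi'\|\|q\|$. Bounded continuous functions are dense in $L^2(\nu)$. So the Riesz theorem gives a unique $\tau$, and $\|\tau\|\le m^{-1/2}\|q\|$.

Let $\chi$ be continuous with compact support. Let $\psi$ be its primitive with $\int\psi\,d\nu=0$, and let $\psi_1$ be a primitive of $\psi$. Since $(x\psi-\psi_1)'=x\chi$,
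\[
\Big|\int\chi\,x\tau\,d\nu\Big|=\Big|\int(x\psi-\psi_1)q\,d\nu\Big|\le\|\psi\|\big(\|xq\|+m^{-1/2}\|q\|\big).
\]
As $\|\psi\|\le m^{-1/2}\|\chi\|$, taking the supremum over $\chi$ bounds $\|x\tau\|$.
\end{proof}

\subsection{Proof of \eqref{varlimit}:}\label{sec:variance}

By Proposition \ref{prop:sob}, all quantities in \eqref{varlimit} are linear or quadratic forms on $H^s$ that are bounded uniformly in $n$. So we may assume $|\phi|_4\le1$. The polynomials $P_l(2\sqrt2\cos\theta)=\sin((l+1)\theta)/\sin\theta$ are orthonormal in $L^2(\rho)$ and have leading coefficient $2^{-l/2}$. In this basis,
\[
f=\sum_{l\ge0}f_lP_l,\qquad f_l=(l+1)c_{l+1}/\sqrt2 .
\]

\noindent\textbf{Dependence on one entry.} By Lemma \ref{lem:moments} and the semicircle law, $f(M)_{jj}\to f_0$ in $L^2$ and $a_n\to f_0=c_1/\sqrt2$. Hence the diagonal terms of \eqref{cov} contribute $\sigma^2f_0^2+o(1)$ to $V_n$.

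The same lemma, applied to sines and cosines, shows that $(e^{itM})_{jj}\to\int e^{itx}d\rho$ and $(e^{itM})_{jk}\to0$ in $L^2$, uniformly in $j\ne k$. For $e=(j,k)\in I^o$,
\[
\frac d{d\delta}\big(e^{it(A+\delta E_e)}\big)_{jk}\Big|_{\delta=0}=i\int_0^t\Big[(e^{irA})_{jj}(e^{i(t-r)A})_{kk}+(e^{irA})_{jk}(e^{i(t-r)A})_{jk}\Big]dr .
\]
So whenever $\delta\to0$ in probability, the bounded quantity $(Df(M+\delta E_e)[E_e])_e$ converges in probability to
\[
\iint\frac{f(x)-f(y)}{x-y}\,\rho(dx)\rho(dy)=\frac12\int xf(x)\,\rho(dx)=c_2 .
\]
Taylor's formula and uniform integrability now give, uniformly in $e\in I^o$,
\[
b\big(F(M)^{e,u}-F(M)\big)=2\sqrt b\,f(M)_e(u_e-w_e)+c_2(u_e-w_e)^2+o(1)\quad\text{in }L^2 .
\]
Put $x_e=\sqrt b\,f(M)_e-c_2w_e$, which is bounded in $L^2$. Up to terms free of $u$, the right side is $2u_ex_e+c_2u_e^2+o(1)$. So \eqref{cov} gives
\begin{equation}\label{Vn}
V_n=\frac{\sigma^2c_1^2}2+(\mu_4-1)c_2^2+\int_0^1\frac4N\sum_{e\in I^o}\big(\E[x_e\tilde x_e]+c_2\,\E w_{12}^3\;\E x_e\big)\,dp+o(1).
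\end{equation}

\noindent\textbf{Expansion in paths.} We use a weak form of the known relation between Chebyshev polynomials and paths (see \cite{FS}). Let $B^{(l)}_{jk}$ be the sum, over self-avoiding paths of length $l$ from $j$ to $k$, of the product of the weights $w_e/\sqrt{2b}$. In particular $B^{(0)}=I$. Distinct paths from $j$ to $k$ give orthogonal products. We claim that
\begin{equation}\label{paths}
\lim_{n\to\infty}\frac1n\,\E\Big\|f(M)-\sum_{l\le L}f_lB^{(l)}\Big\|_{HS}^2=\sum_{l>L}f_l^2 .
\end{equation}

First let the entries be uniformly bounded. A walk of length at most $l$ from $j$ to $k$ that uses every edge of a self-avoiding path of length $l$ from $j$ to $k$ must be that path. Hence
\[
\E\Tr[P_l(M)B^{(l)}]=\E\|B^{(l)}\|_{HS}^2=n(1+o(1)).
\]
The semicircle law gives $\E\Tr P_l(M)^2=n(1+o(1))$. So $\E\|P_l(M)-B^{(l)}\|_{HS}^2=o(n)$. A second use of the semicircle law proves \eqref{paths}.

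In general, replace the diagonal entries by $0$. Replace the other entries by bounded, centred, unit variance truncations at $L^2$ distance at most $\epsilon$. In the norm $(n^{-1}\E\|\cdot\|_{HS}^2)^{1/2}$, this changes $f(M)$ by $O(\epsilon+b^{-1/2})$, by \eqref{basic}. It changes $B^{(l)}$ by at most $l\epsilon$, by orthogonality. Letting $\epsilon\to0$ proves \eqref{paths}.

Since $\sqrt b\,f_1B^{(1)}_e=c_2w_e$, we may by \eqref{paths} replace $x_e$ in \eqref{Vn} by $\sqrt b\sum_{l=2}^Lf_lB_e^{(l)}$. The error vanishes as $n\to\infty$ and then $L\to\infty$. For $l,l'\ge2$ we have
\[
\E B_e^{(l)}=0,\qquad\frac1n\sum_{e\in I^o}\E\big[B_e^{(l)}\tilde B_e^{(l')}\big]=\one_{\{l=l'\}}\,p^l\,\beta_{l+1,n}.
\]
So the integral in \eqref{Vn} equals
\[
\sum_{l\ge2}\frac{4f_l^2\,\beta_{l+1,n}}{l+1}+o(1)=\sum_{k\ge3}2k\beta_{k,n}c_k^2+o(1).
\]
This proves \eqref{varlimit}. \qed

\end{document}
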